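\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\merit}{\textsc{MERIT}}
\newcommand{\Descend}{\textsc{Descend}}
\newcommand{\Node}{\textsc{Node}}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{MERIT: Merging Iterates in a Tree for Statistically Efficient\\
Feature Selection in Dimension-Free Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth, strongly convex learning problems whose weight vector is too long
to store and is kept only as a Count Sketch. The $O(1/t)$ convergence theorem for
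BEAR, a sketched quasi-Newton method, concerns the minimizer of a compressed
problem. Its guarantee for the true weights needs memory polynomial in the inverse
accuracy. We give a one-pass algorithm, \merit{}, which converges to the sketch of
the \emph{true} minimizer, whether that minimizer is sparse or dense. Its error
after $t$ samples has the optimal $1/t$ rate and the optimal leading constant, and
its estimate agrees to first order with the empirical risk minimizer. Besides the
sketch, it uses $O(a\kappa\log^2t)$ words, where $a$ is the number of active
features per sample and $\kappa$ is the condition number. We also prove that this
memory is optimal up to logarithmic factors: with $B\le a\kappa$ bits, the
worst-case mean squared error of every algorithm is $\Omega(\sqrt{a\kappa/B})$
times the optimal one.
\end{abstract}

\section{Introduction}
Suppose that independent samples $\theta_1,\theta_2,\dots$ arrive in a stream. Each
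is a labeled example or a minibatch, drawn from a population or from a fixed data
set, and it involves at most $a$ out of $p$ features. We want the largest weights
of the vector $\beta^*\in\R^p$ that minimizes the expected regularized loss. In
text, genomics and advertising data, $a$ is small and $p$ is enormous. A sample
then fits in memory but $\beta^*$ does not, since it generally has a nonzero weight
on every feature that ever occurs.

MISSION~\cite{mission}, the Weight-Median Sketch~\cite{tai} and BEAR~\cite{bear}
respond by training the model inside a Count Sketch~\cite{ccf}. Each reads the
current weights from the sketch, computes a step, and writes the step back. The
main theorem of Aghazadeh et al.~\cite[Theorem~2]{bear} gives an $O(1/t)$ rate in
the sketched domain, with a constant that depends on $p$. Since collisions enter
every gradient, the accuracy guaranteed for the true weights is set by the size of
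the sketch, however long the stream is. For error $\eta$, the sketch has at least
order $\eta^{-2}$ counters in~\cite[Corollary~2.1]{bear} and order $\eta^{-4}$
counters in~\cite{tai}. In contrast, one-pass methods with memory linear in $p$ can
match the empirical risk minimizer, including its leading
constant~\cite{pj,frostig,root}.

We show that this full-memory accuracy can be had in a number of words that does
not depend on $p$, and we determine that number up to logarithmic factors. Our
contributions are the following.

{\bf Algorithm.} \merit{} writes to Count Sketch and never reads it during
training, so collisions do not affect the gradients. It combines cheap, noisy
estimates along a binary tree. Each node reads its samples \emph{before} its
subtree is processed, and so it knows in advance which few coordinates it will need.

{\bf Theory.} Let $\lambda$ be the strong convexity parameter, $\kappa$ the
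condition number, and $\sigma^2$ the variance of the gradient at $\beta^*$. For any
fixed $\varepsilon>0$, \merit{} uses $O(a\kappa\log^2t)$ words besides the sketch.
It produces the exact sketch of a vector whose root mean squared distance to
$\beta^*$ is at most $(1+\varepsilon)\sigma/(\lambda\sqrt t)+O(t^{-2})$
(Theorem~\ref{thm:main}). Unlimited memory cannot improve the constant $1$. We
assume no sparsity of $\beta^*$, no second derivatives, and no global bound on the
gradients.

{\bf Feature selection.} We recover the top-$k$ weights with error $O(t^{-1/2})$
from a sketch whose size does not depend on the accuracy
(Corollary~\ref{cor:select}). The total memory depends on the error $\eta$ through
$\log^2(1/\eta)$, in place of a power of $1/\eta$.

{\bf Lower bound.} Coming within a constant factor of the optimal error takes
$\Omega(a\kappa)$ bits, even for least squares and a sketch with a single counter
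(Theorem~\ref{thm:lower}).

\section{Review: Count Sketch}
A Count Sketch~\cite{ccf} has $d$ rows of $c$ counters, so its size is $m=cd$. Row
$j$ has a bucket function $h_j:[p]\to[c]$ and a sign function
$s_j:[p]\to\{\pm1\}$. These are drawn independently from pairwise independent
families. The operation ADD$(i,x)$ adds $s_j(i)x$ to counter $h_j(i)$ in each row
$j$. The operation QUERY$(i)$ multiplies each of these $d$ counters by its sign
$s_j(i)$ and returns the median.

The counters are a linear function of the vector $z$ of accumulated increments. We
write $S^Tz$ for the counters divided by $\sqrt d$, where $S\in\R^{p\times m}$.
Then $\E\|S^Tz\|^2=\|z\|^2$ for every fixed $z$. Let $\tail_k(z)$ be $z$ with its
$k$ entries of largest magnitude set to zero. We use the recovery guarantee in the
following standard form.

\begin{theorem}[\cite{ccf}]\label{thm:cs}
There is an absolute constant $C_0$ such that the following holds for
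$0<\delta\le1/2$, $c\ge C_0k$ and $d\ge C_0\log(p/\delta)$. For every fixed
$z\in\R^p$, with probability at least $1-\delta$,
$|\mathrm{QUERY}(i)-z_i|\le\|\tail_k(z)\|/\sqrt k$ for all $i$.
\end{theorem}

The theorem requires $z$ to be independent of the hash functions. This fails for a
learner that computes its gradients from queries, and it holds for \merit{}.

\section{Stochastic Sketching and Its Error Floor}
The problem is to estimate
\begin{equation}\label{eq:problem}
\beta^*=\arg\min_{\beta\in\R^p}F(\beta),\qquad F(\beta)=\E f(\beta,\theta),\qquad
f(\beta,\theta)=\frac\lambda2\|\beta\|^2+\phi(\beta,\theta),
\end{equation}
where $\phi(\cdot,\theta)$ is convex. Every $\lambda$-strongly convex loss can be
written in this way. We write $g(\beta,\theta)=\nabla_\beta f(\beta,\theta)$. The
\emph{active set} $\mathcal A(\theta)$ consists of the coordinates on which
$\phi(\cdot,\theta)$ depends. In ridge or $\ell_2$-regularized logistic regression,
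these are the features present in the sample.

The analysis of BEAR models a query as a linear map. It identifies the limit of the
sketched iterates as the minimizer of $u\mapsto F(Su)$ over $\R^m$
\cite[Lemma~3]{bear}. This limit is generally not $S^T\beta^*$, and convergence to
it gives no rate for $F$. For example, let $f=\frac12\|\beta-e_i\|^2$, where $e_i$
is a standard basis vector. If $S$ has full column rank, the limit is
$(S^TS)^{-1}S^T\beta^*$. Moreover, the projections of $e_1,\dots,e_p$ onto the
range of $S$ have total squared length at most $m$. Hence for some $i$,
$\E\min_uF(Su)-F(\beta^*)\ge\frac12(1-m/p)$.

The closest guarantee for the true minimizer is due to Tai et al.~\cite{tai}. For
regularized linear classifiers with fixed conditioning, they estimate every weight
to within $\eta\|\beta^*\|_1$ using $O(\eta^{-4}\log^3(p/\delta))$ counters.
Dimension-free subsamples of the data also have size polynomial in the inverse
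accuracy~\cite{alishahi}. Budgeted kernel methods with a constant step size
converge to a neighborhood of the optimum~\cite{polk}. Steinhardt and
Duchi~\cite{sd} give a small-memory algorithm for linear regression with an exactly
sparse solution and identity covariance. None of these results gives the optimal
rate for a general minimizer of~\eqref{eq:problem}.

\section{Challenges of Averaging in Ultra-High Dimension}
Stochastic gradient descent with a constant step gradually forgets old samples,
because the regularizer shrinks their contribution. Its iterate can therefore be
truncated to recently seen features~\cite{norma}, and the average of the iterates
could be collected in a sketch. For quadratic losses, averaging with a constant
step does attain the $1/t$ rate~\cite{bm}. For other losses it leaves a bias that
depends on the step~\cite{ddb}. Reducing the step reduces the bias, but then the
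iterate remembers more samples and takes more space.

The bias arises because $\nabla F$ is not linear. Two points may have gradients
that cancel while the gradient at their midpoint does not vanish. We will therefore
average \emph{gradients}. Given $z'$ and $z''$, we look for a point whose gradient
is close to $\frac12(\nabla F(z')+\nabla F(z''))$.

The tool for moving to such a point is the SARAH recursion of Nguyen et
al.~\cite{sarah}, shown in Alg.~\ref{alg:descend}. Like online BFGS, it evaluates
one sample at two consecutive iterates. It drives $v$ toward zero, and it changes
$v-\nabla F(z)$ only by a small noise of mean zero. One difficulty remains. The
points $z'$ and $z''$ are too dense to store, and reading them from a sketch would
bring the collisions back.

\begin{algorithm}[t]
\caption{$\Descend(z_0,v_0,N)$, the SARAH recursion~\cite{sarah}}
\label{alg:descend}
\begin{algorithmic}
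\STATE {\bf Input:} vectors $z_0,v_0$, an integer $N$, and samples
$\theta_1,\dots,\theta_J$.
\FOR{$j=1$ to $J$}
\STATE $z_j=z_{j-1}-v_{j-1}/(\lambda N)$.
\STATE $v_j=v_{j-1}+g(z_j,\theta_j)-g(z_{j-1},\theta_j)$.
\ENDFOR
\STATE {\bf Return:} $(z_J,v_J)$.
\end{algorithmic}
\end{algorithm}

\section{The \merit{} Algorithm}
\merit{} (Alg.~\ref{alg:merit}) assigns a pair $(z,v)$ to each node of a complete
binary tree. Here $z$ estimates $\beta^*$ and $v$ estimates $\nabla F(z)$. A leaf
takes a minibatch gradient at a sparse warm start $\beta_0$. An internal node
starts from its left child's point $z'$. It chooses $v_0$ so that, up to noise of
mean zero, the error $v_0-\nabla F(z')$ is the average of its children's errors. It
then calls \Descend{} to make $v$ small again. Each level thus nearly halves the
variance of the error and adds no bias.

Given the number of samples $t$ and a slack $\varepsilon\in(0,1]$, put $C=10^5$ and
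\begin{equation}\label{eq:params}
n=\lceil\log_2t\rceil,\qquad N=\lceil C\kappa n/\varepsilon^2\rceil,\qquad
b_0=\lceil CN/\varepsilon^2\rceil.
\end{equation}
The depth $D$ is the largest integer with $2^Db_0\le t/2$. The warm start and the
internal nodes use $t_{\rm aux}=5b_0n+5N(2^D-1)+4N(n-1)$ samples. Each leaf uses
$b=\lfloor2^{-D}(t-t_{\rm aux})\rfloor$ samples.

\begin{algorithm}[t]
\caption{\merit{}}
\label{alg:merit}
\begin{algorithmic}
\STATE {\bf Warm start:} Set $\beta_0=0$ and repeat the next two lines $n$ times.
\STATE \quad Let $v$ be the average of $g(\beta_0,\theta)$ over $b_0$ new samples.
\STATE \quad Replace $\beta_0$ by the first component of
$\Descend(\beta_0,v,b_0)$, run on $4b_0$ new samples.
\STATE {\bf Procedure} $\Node(\ell)$:
\STATE \quad 1. If $\ell=0$, return $\beta_0$ and the average of
$g(\beta_0,\theta)$ over $b$ new samples.
\STATE \quad 2. Let $J=4N$ if $\ell<D$ and $J=4Nn$ if $\ell=D$. Read and store
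$N+J$ new samples.
\STATE \quad 3. Let $(z',v')=\Node(\ell-1)$, and then $(z'',v'')=\Node(\ell-1)$.
\STATE \quad 4. Using the first $N$ stored samples, set
$v_0=\frac{v'+v''}2+\frac1{2N}\sum_\theta\big(g(z',\theta)-g(z'',\theta)\big)$.
\STATE \quad 5. Return $\Descend(z',v_0,N)$, run on the other $J$ stored samples.
\STATE {\bf Return:} $\beta_t^s=S^T\beta_t$, where $\beta_t$ is the first component
of $\Node(D)$.
\end{algorithmic}
\end{algorithm}

The dense vectors in Alg.~\ref{alg:merit} are never formed. Outside the active sets
of a node's stored samples, steps 4 and 5 apply one known linear map to every
coordinate. A node therefore needs its children's pairs only on those active sets,
and it can collect these values while the children run. Its own contribution is a
sparse correction, which it passes to its ancestors and ADDs to the sketch.
Lemma~\ref{lem:impl} gives the details, and Table~\ref{tab:memory} lists what is
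stored.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
warm start & current leaf & each open non-root node & root & sketch\\
\hline
$O(ab_0n)$ & $O(abn)$ & $O(aN)$ & $O(aNn)$ & $O(m)$\\
\hline
\end{tabular}
\caption{Words stored by \merit{}. At most $D<n$ internal nodes are open at a time.}
\label{tab:memory}
\end{table}

Several ingredients come from earlier work. The tree is the merge-and-reduce scheme
of Bentley and Saxe~\cite{bs}, and the warm start is a form of inexact
SARAH~\cite{isarah}. Carrying a gradient estimate whose error is an average of past
noise is the idea behind STORM~\cite{storm} and ROOT-SGD~\cite{root}, which do so
sequentially in memory linear in $p$. Removing bias across dyadic scales is
familiar from multilevel Monte Carlo~\cite{bg,asi}. What we add is the merge in
steps 4 and 5, together with the early reading in step 2 that lets it run on
vectors that are never stored.

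\medskip
\noindent{\bf Convergence Analysis.} We make three assumptions.
\begin{enumerate}
\item Each $\phi(\cdot,\theta)$ is convex and differentiable, and $g(\cdot,\theta)$
is $L$-Lipschitz. We set $\kappa=L/\lambda$.
\item $F$ is finite, and $\sigma^2=\E\|g(\beta^*,\theta)\|^2<\infty$.
\item $|\mathcal A(\theta)|\le a$, and $O(a)$ words suffice to store a sample with
its active set and to evaluate $\nabla\phi$ on it.
\end{enumerate}
The first two weaken the assumptions of~\cite{bear}, which bound the instantaneous
Hessians between $M_1I$ and $M_2I$ and bound the second moment of the gradient at
every point. One takes $\lambda=M_1$ and $L=M_2$. The third is used only to count
memory and time, which are also expressed through active sets in~\cite{bear}. A
word holds a number or a feature index. The algorithm knows $\lambda$ and $L$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let Assumptions
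1--3 hold, let $\varepsilon\in(0,1]$, and let $t\ge2$ satisfy
$t\ge C_1\kappa\varepsilon^{-6}\log^2t$. For a Count Sketch of any size $m$,
\merit{} makes one pass over $\theta_1,\dots,\theta_t$, uses
\[
O\big(m+a\kappa\,\varepsilon^{-4}\log^2t\big)
\]
words, and returns $\beta_t^s=S^T\beta_t$. The vector $\beta_t$ is independent of
$S$ and satisfies
\begin{equation}\label{eq:linear}
\Big(\E\Big\|\nabla F(\beta_t)+\frac1t\sum_{i=1}^tg(\beta^*,\theta_i)\Big\|^2\Big)^{1/2}
\le\rho_t:=\frac{\varepsilon\sigma}{\sqrt t}+\frac{\|\nabla F(0)\|}{t^2}.
\end{equation}
Consequently, with $R_t=(1+\varepsilon)\sigma/\sqrt t+\|\nabla F(0)\|/t^2$,
\begin{equation}\label{eq:risk}
\E F(\beta_t)-F(\beta^*)\le\frac{R_t^2}{2\lambda},\qquad
\E\|\beta_t-\beta^*\|^2\le\frac{R_t^2}{\lambda^2},\qquad
\E\|\beta_t^s-S^T\beta^*\|^2\le\frac{R_t^2}{\lambda^2}.
\end{equation}
The amortized cost per sample is at most two evaluations of $\nabla\phi$ and
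$O(a\log^2t)$ arithmetic, dictionary and ADD operations.
\end{theorem}

The leading constant is optimal. Take $\phi=-\ip\theta\beta$, with $\theta$ an
isotropic Gaussian of unknown mean on $a$ fixed features. The minimax value of
$\E\|\beta_t-\beta^*\|^2$ over all estimators is then $\sigma^2/(\lambda^2t)$.

The sketch is only written to, so it may be replaced by any linear map fixed in
advance. For instance, one can keep a separate counter for each feature on a given
list. Inequality~\eqref{eq:linear} also describes the error on each individual
problem, as the first corollary shows.

\begin{corollary}\label{cor:erm}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] If $\hat\beta_t$ minimizes $\sum_{i\le t}f(\beta,\theta_i)$ over $\R^p$,
then $\lambda(\E\|\beta_t-\hat\beta_t\|^2)^{1/2}\le\rho_t+5\kappa\sigma/t$.
\item[(ii)] Suppose that $F$ has a Hessian $H$ at $\beta^*$, and let $\Sigma$ be
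the covariance of $g(\beta^*,\theta)$. With $\varepsilon=(\log t)^{-1/4}$, the
memory is $O(m+a\kappa\log^3t)$ words, and $\sqrt t(\beta_t-\beta^*)$ converges in
law to $\mathcal N(0,H^{-1}\Sigma H^{-1})$.
\item[(iii)] Run \merit{} with $\varepsilon=1$ on consecutive segments of doubling
length, and report the last completed sketch. For every $S$, the reported sketch
converges to $S^T\beta^*$ with probability one. The bounds~\eqref{eq:risk} hold up
to a constant factor at all times after the first segment.
\end{enumerate}
\end{corollary}

To select features, we run \merit{} twice with $\varepsilon=1$, on $t$ new samples
each time. After the first run we query all $p$ features and keep in a heap the set
$W$ of the $k'$ estimates of largest magnitude. The second run uses one counter for
each feature in $W$. Let $\tilde\beta$ retain the $k$ resulting weights of largest
magnitude.

\begin{corollary}\label{cor:select}
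Let $\tau>0$ be the $k$th largest magnitude in $\beta^*$, and let
$0<\delta\le1/3$. Put
\[
k'=k+\big\lceil64\|\tail_k(\beta^*)\|^2/\tau^2\big\rceil,\qquad
\eta=R_t/(\lambda\sqrt\delta),
\]
and suppose that $t$ is as in Theorem~\ref{thm:main} and $\eta\le\tau/16$. Using
$O(k'\log(p/\delta)+a\kappa\log^2t)$ words, the procedure has the following
guarantees with probability at least $1-3\delta$. The set $W$ contains the top $k$
features of $\beta^*$, the weights on $W$ have Euclidean error at most $\eta$, and
\[
\|\tilde\beta-\beta^*\|\le\|\tail_k(\beta^*)\|+2\eta.
\]
\end{corollary}

Thus the error of $\tilde\beta$ approaches that of the best $k$-sparse vector at
the rate $t^{-1/2}$.

\medskip
\noindent{\bf Memory Lower Bound.} The memory of \merit{} has a factor $\kappa$
that the memory of BEAR does not have. We show that the accuracy
in~\eqref{eq:risk} requires it. A \emph{$B$-bit algorithm} is in one of $2^B$
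states between samples. Its next state is any measurable function of the current
state, the new sample and the time. Its output is a function of the final state.
Both functions may also depend on $S$ and on a free random string.

\begin{theorem}\label{thm:lower}
Let $a\ge2$, $\kappa\ge5$, $p\ge a\kappa$, $1\le B\le a\kappa$ and
$t\ge a\kappa^2$. There exist $\sigma_0>0$ and a distribution over ridge least
squares problems with the following properties. Each problem satisfies Assumptions
1--3 with these $a$ and $\kappa$, and has $\sigma\le\sigma_0$ and
$\|\nabla F(0)\|\le\sigma_0$. For every Count Sketch matrix $S$, the output
$\hat\beta^s$ of every $B$-bit algorithm after $t$ samples satisfies
\[
\E\|\hat\beta^s-S^T\beta^*\|^2\ \ge\
\frac1{15000}\sqrt{\frac{a\kappa}B}\cdot\frac{\sigma_0^2}{\lambda^2t},
\]
where the expectation includes the choice of the problem.
\end{theorem}

The distribution does not depend on $S$, so the bound also holds for a random
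sketch. We check in the Proofs section that \merit{} needs only $O(\log(pt))$ bits
per word on these problems. Apart from the sketch itself, the memory needed for the
optimal error is therefore $a\kappa$ bits, up to logarithmic factors in $p$ and $t$.

The proof uses the van Trees method~\cite{gl} and the bound on the Fisher
information of a short message from Barnes, Han and \"Ozg\"ur~\cite{bho}. Wu, Wang
and Deng~\cite{wwd} apply the van Trees method to mean estimation with bounded
memory. The memory lower bounds of~\cite{sd,garg} concern the search for a hidden
sparse structure. Here the difficulty is to match two dense pieces of information
that arrive at different times.

\section{Discussion and Conclusion}
We have shown that training into a Count Sketch need not cost any statistical
accuracy. Room for about $\kappa\log^2t$ samples is enough to compute the sketch of
an estimator that agrees to first order with the empirical risk minimizer. Much
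less room is not enough in the worst case.

The result has limits. It concerns a new algorithm and says nothing further about
the iterates of BEAR. The memory is sublinear only when $a\kappa\log^2t\ll p$. The
full vector $\beta_t$ is available only through linear measurements chosen in
advance. We have not optimized the constants, which are large, and we report no
experiments. It remains open whether the factor $\log^2t$ can be reduced, and what
the best error is when $B\ll a\kappa$.

\bigskip
\noindent{\bf\large Proofs}

\medskip
\noindent{\bf Theorem~\ref{thm:main}.} We first fix the setting. Dividing $f$ by
$\lambda$ changes none of the points computed by the algorithm, so we take
$\lambda=1$ and $L=\kappa$. Since $F$ is finite and the losses are convex,
$\nabla F=\E g$. Write $\rms X=(\E\|X\|^2)^{1/2}$ and $\gamma=\kappa/N$, so that
$\gamma n\le\varepsilon^2/C$.

We choose $C_1$ so that the hypothesis on $t$ implies $t\ge Cb_0n/\varepsilon^2$.
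The number $t'=b2^D$ of leaf samples then satisfies
\begin{equation}\label{eq:budget}
t-t'\le t_{\rm aux}+2^D\le9b_0n+6N2^D\le12\varepsilon^2t/C.
\end{equation}
It follows that $t'\ge t/2$ and $b_0\le b\le4b_0$. Also $1\le D\le n-1$.

\begin{lemma}\label{lem:impl}
The sketch $S^T\beta_t$ can be computed in one pass within the memory and time
bounds of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
The vectors of the warm start are supported on the active sets of $5b_0n$ samples,
and we store them explicitly. Regard the pair $(z,v)$ of a node as a $2\times p$
matrix $Y$. For a leaf, $Y$ has $O(abn)$ nonzero columns, and we set $\Delta=Y$.

For an internal node, let $U$ be the union of the active sets of its stored
samples. If $i\notin U$, then $g(z,\theta)_i=z_i$ for each of these samples. On
such a coordinate, steps 4 and 5 give
\[
v_0=\tfrac12(v'+v''+z'-z''),\qquad v=\alpha v_0,\qquad z=z'-(1-\alpha)v_0,
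\qquad\text{where }\alpha=(1-1/N)^J.
\]
Hence
\begin{equation}\label{eq:unroll}
Y=A'Y'+A''Y''+\Delta,
\end{equation}
where $Y',Y''$ are the children's pairs, $A',A''$ are $2\times2$ matrices that
depend only on $\alpha$, and $\Delta$ is supported on $U$. The correction $\Delta$
can be computed from the stored samples and the columns of $Y'$ and $Y''$ in $U$.

The open internal nodes form a path from the root. Each keeps its samples and two
tables indexed by its set $U$, one for $Y'$ and one for $Y''$. The tables start at
zero. When a node finishes, it computes $\Delta$ and walks up the path. At each
ancestor, it adds the columns of $\Delta$ in that ancestor's set $U$ to the table
for the child it came from. It then replaces $\Delta$ by $A'\Delta$ or $A''\Delta$,
using that ancestor's matrix for the same child. After the root, it ADDs the first
row of $\Delta$ to the sketch and frees its memory.

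By~\eqref{eq:unroll}, the pair of any node is the sum of the corrections in its
subtree, each multiplied by the matrices along the path to that node. By induction
on the finishing time, both tables of a node are correct once its children have
finished. For the same reason, the increments sent to the sketch sum to $\beta_t$.

The memory is that of Table~\ref{tab:memory}, which totals
$O(m+ab_0n)=O(m+a\kappa\varepsilon^{-4}n^2)$. In \Descend{} we update a coordinate
only when it is active and at the end, using the closed form above for the skipped
steps. The corrections have $O(an)$ nonzero columns per sample on average, and each
column visits at most $n$ ancestors. This gives the time bound.
\end{proof}

For the error analysis, we order the samples as they are used: first the warm
start, and then children before parents. The role of each position in the stream is
fixed in advance, and the pair of a node does not depend on the samples stored by
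its ancestors. Each sample is therefore independent of the points at which its
gradient is evaluated.

To cover rounding in the same argument, we allow every computed value of $g$ an
error of norm at most $\zeta\ge0$. This error may depend on the current sample, and
on the samples already used in the warm start and in the current node's subtree.
Exact arithmetic is the case $\zeta=0$.

Strong convexity and co-coercivity~\cite[Section~2.1]{nesterov} say that
$r=g(x,\theta)-g(y,\theta)$ and $s=x-y$ satisfy
\begin{equation}\label{eq:coco}
\ip rs\ge\max\{\|s\|^2,\ \|r\|^2/\kappa\}.
\end{equation}
Strong convexity also gives $\|z-\beta^*\|\le\|\nabla F(z)\|$. Thus, for every
fixed $z$,
\begin{equation}\label{eq:var}
\E\|g(z,\theta)-g(\beta^*,\theta)\|^2\le\kappa\ip{\nabla F(z)}{z-\beta^*}
\le\kappa\|\nabla F(z)\|^2.
\end{equation}
The next lemma is the basic estimate for SARAH~\cite{sarah}, with the tolerance
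$\zeta$ added.

\begin{lemma}\label{lem:descend}
Let $z_0,v_0$ be fixed and let $N'\ge\kappa$. Run $\Descend(z_0,v_0,N')$ on $J$
independent samples. Then $\|v_J\|\le e^{-J/(2N')}\|v_0\|+2J\zeta$, and
\[
v_J-\nabla F(z_J)=v_0-\nabla F(z_0)+\nu+\chi,
\]
where $\E\nu=0$, $\rms\nu\le\sqrt{\kappa/N'}\,(\|v_0\|+3J\zeta)$ and
$\|\chi\|\le2J\zeta$.
\end{lemma}
\begin{proof}
Let $s_j=z_j-z_{j-1}=-v_{j-1}/N'$, and let
$r_j=g(z_j,\theta_j)-g(z_{j-1},\theta_j)$ be the exact difference. Put
$\tilde v_j=v_{j-1}+r_j$, so that $\|v_j-\tilde v_j\|\le2\zeta$.
By~\eqref{eq:coco} and $N'\ge\kappa$,
\[
\|v_{j-1}\|^2-\|\tilde v_j\|^2=2N'\ip{r_j}{s_j}-\|r_j\|^2\ge N'\ip{r_j}{s_j}
\ge\max\Big\{\frac{\|v_{j-1}\|^2}{N'},\ \frac{N'}\kappa\|r_j\|^2\Big\}.
\]
The first entry of the maximum gives $\|v_j\|\le e^{-1/(2N')}\|v_{j-1}\|+2\zeta$,
which proves the bound on $v_J$. Next we use the second entry, together with
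$\|v_j\|^2-\|\tilde v_j\|^2\le4\zeta\|v_j\|\le4\zeta(\|v_0\|+2J\zeta)$. Summing
over $j$,
\[
\frac{N'}\kappa\sum_{j=1}^J\|r_j\|^2\le\|v_0\|^2+4J\zeta(\|v_0\|+2J\zeta)
\le(\|v_0\|+3J\zeta)^2.
\]
Take $\nu=\sum_j\big(r_j-\nabla F(z_j)+\nabla F(z_{j-1})\big)$ and
$\chi=\sum_j(v_j-\tilde v_j)$. Both $z_j$ and $z_{j-1}$ are determined before
$\theta_j$ is used. So $\nu$ is a sum of martingale differences, and
$\E\|\nu\|^2\le\sum_j\E\|r_j\|^2$.
\end{proof}

\begin{lemma}\label{lem:warm}
The warm start satisfies
$\rms{\nabla F(\beta_0)}\le t^{-2}\|\nabla F(0)\|+3\sigma/\sqrt{b_0}+4t\zeta$.
\end{lemma}
\begin{proof}
Condition on the past at the start of a round. Let $\beta$ be the current point,
$G=\|\nabla F(\beta)\|$, and $\beta^+$ the next point. By~\eqref{eq:var} and
$\kappa/b_0\le\gamma$, the minibatch gradient $v$ satisfies
\[
\rms{v-\nabla F(\beta)}\le G':=\sigma/\sqrt{b_0}+\sqrt\gamma\,G+\zeta.
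\]
Apply Lemma~\ref{lem:descend} with $N'=b_0$ and $J=4b_0\le t/2$. It gives
$\nabla F(\beta^+)=v_J-(v-\nabla F(\beta))-\nu-\chi$. Since
$e^{-2}+\sqrt\gamma\le0.14$,
\[
\rms{\nabla F(\beta^+)}\le0.14(G+G')+G'+5J\zeta
\le\frac G4+\frac{2\sigma}{\sqrt{b_0}}+3t\zeta.
\]
Remove the conditioning by Minkowski's inequality, iterate $n$ times, and use
$4^{-n}\le t^{-2}$.
\end{proof}

\begin{lemma}\label{lem:tree}
Condition on the samples of the warm start, and put
\[
u_\ell=2^{-\ell/2}\big(\sigma/\sqrt b+\|\nabla F(\beta_0)\|+t^2\zeta\big).
\]
Let $(z,v)$ be the pair of a node of height $\ell$ whose subtree uses $T$ samples.
Let $\bar g$ be the average of $g(\beta^*,\theta)$ over the $b2^\ell$ leaf samples
of that subtree. Then $\rms v\le2u_\ell$, and
\[
v-\nabla F(z)=\bar g+\nu+\chi,\qquad\E\nu=0,\qquad
\rms\nu^2\le130(\ell+1)\gamma u_\ell^2,\qquad\|\chi\|\le2T\zeta,
\]
where $\nu$ depends only on the samples of the subtree. At the root we also have
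$\rms v\le10t^{-2}u_D+2t\zeta$.
\end{lemma}
\begin{proof}
For every $\ell\le D$ we have $\rms{\bar g}\le u_\ell$,
$130(\ell+1)\gamma\le1/4$, and $u_\ell\ge t^{3/2}\zeta\ge6t\zeta$. The claims at
height $\ell$ therefore imply
\begin{equation}\label{eq:crude}
\rms{v-\nabla F(z)}\le2u_\ell,\qquad\rms{\nabla F(z)}\le4u_\ell.
\end{equation}

We argue by induction on $\ell$. At a leaf, let $\nu$ be the minibatch average of
$g(\beta_0,\theta)-g(\beta^*,\theta)-\nabla F(\beta_0)$. Then $\|\chi\|\le\zeta$,
and $\rms\nu^2\le\gamma u_0^2$ by~\eqref{eq:var}. Hence
$\rms v\le(1+\sqrt\gamma)u_0\le2u_0$.

Now consider a node of height $\ell+1$, and mark the quantities of its children
with primes. Given the children, the exact value of the second term in step 4 has
mean $\frac12(\nabla F(z')-\nabla F(z''))$. Let $\nu_1$ be its deviation from this
mean, and let $\chi_1$ be the evaluation error. Then
\begin{equation}\label{eq:merge}
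v_0-\nabla F(z')=\tfrac12\big(v'-\nabla F(z')\big)
+\tfrac12\big(v''-\nabla F(z'')\big)+\nu_1+\chi_1,\qquad\|\chi_1\|\le\zeta.
\end{equation}
By~\eqref{eq:var} and~\eqref{eq:crude},
\[
\rms{\nu_1}\le\frac{\sqrt\kappa}{2\sqrt N}
\big(\rms{\nabla F(z')}+\rms{\nabla F(z'')}\big)\le4\sqrt\gamma\,u_\ell.
\]
Equations~\eqref{eq:crude} and~\eqref{eq:merge} now give
$\rms{v_0}\le(6+4\sqrt\gamma)u_\ell+\zeta\le6.5u_\ell$. Since $J\le t$, we get
$\rms{v_0}+3J\zeta\le7u_\ell$.

Apply Lemma~\ref{lem:descend} to step 5, conditionally on everything used before
it. It adds terms $\nu_2$ and $\chi_2$ to the error in~\eqref{eq:merge}. Here
$\nu_2$ has conditional mean zero, $\rms{\nu_2}\le7\sqrt\gamma\,u_\ell$ and
$\|\chi_2\|\le2J\zeta$. The lemma also gives
\[
\rms v\le7e^{-J/(2N)}u_\ell+2t\zeta\le(7e^{-2}+\tfrac13)u_\ell
\le\sqrt2\,u_\ell=2u_{\ell+1}.
\]
At the root $J=4Nn$, and the first inequality yields
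$\rms v\le7\sqrt2e^{-2n}u_D+2t\zeta\le10t^{-2}u_D+2t\zeta$.

We have $\bar g=\frac12(\bar g'+\bar g'')$. So the required decomposition holds with
\[
\nu=\tfrac12(\nu'+\nu'')+\nu_1+\nu_2,\qquad
\chi=\tfrac12(\chi'+\chi'')+\chi_1+\chi_2.
\]
The bound on $\chi$ follows from $T=2T'+N+J$. The vectors $\nu'$ and $\nu''$ are
independent and centered, and each of $\nu_1,\nu_2$ is centered given the earlier
terms. The four terms are thus orthogonal in $L^2$, and
\[
\rms\nu^2\le65(\ell+1)\gamma u_\ell^2+(16+49)\gamma u_\ell^2
=130(\ell+2)\gamma u_{\ell+1}^2.\qedhere
\]
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. At the root,
$\nabla F(\beta_t)+\bar g=v-\nu-\chi$. Given the warm start, Lemma~\ref{lem:tree}
bounds the $L^2$ norm of this vector by
\[
\big(10t^{-2}+\varepsilon\sqrt{130/C}\big)u_D+4t\zeta
\le\frac\varepsilon{25}u_D+4t\zeta.
\]
By Lemma~\ref{lem:warm}, $b\le4b_0$ and $t'\ge t/2$,
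\[
\rms{u_D}\le\frac{7\sigma}{\sqrt{t'}}+\frac{\|\nabla F(0)\|}{t^2}+2t^2\zeta
\le\frac{10\sigma}{\sqrt t}+\frac{\|\nabla F(0)\|}{t^2}+2t^2\zeta.
\]
Let $\bar g_t$ be the average of $g(\beta^*,\theta_i)$ over all $t$ samples.
By~\eqref{eq:budget},
$\rms{\bar g-\bar g_t}^2=\sigma^2(1/t'-1/t)\le24\varepsilon^2\sigma^2/(Ct)$.
Combining the three bounds,
\begin{equation}\label{eq:final}
\rms{\nabla F(\beta_t)+\bar g_t}\le\tfrac12\rho_t+t^2\zeta.
\end{equation}
With $\zeta=0$ this proves~\eqref{eq:linear}. Since $\rms{\bar g_t}=\sigma/\sqrt t$,
we get $\rms{\nabla F(\beta_t)}\le R_t$. The first two bounds in~\eqref{eq:risk}
follow from $F(z)-F(\beta^*)\le\frac12\|\nabla F(z)\|^2$ and
$\|z-\beta^*\|\le\|\nabla F(z)\|$. The third follows from the second because
$\beta_t$ is independent of $S$.\qed

\medskip
\noindent{\bf Word length.} This paragraph is needed only to compare
Theorem~\ref{thm:main} with the bit count of Theorem~\ref{thm:lower}. Let
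$Z=\sigma+\|\nabla F(0)\|>0$, so that $\rho_t\ge Z/t^2$. Suppose that $Z$ is known
up to a factor $(pt)^{O(1)}$. Suppose also that $\nabla\phi$ can be evaluated to
accuracy $Z(pt)^{-O(1)}$ from a sample stored in $O(a)$ words of $O(\log(pt))$
bits. Both conditions hold for the problems constructed below, where the Gaussian
entries of a sample count as stored numbers.

Use fixed-point arithmetic, and define the pairs $(z,v)$ by exact linear operations
on the recorded values of $\nabla\phi$. A rounding error in a stored copy passes
through $O(n)$ linear maps of bounded norm, so it grows by a factor of at most
$t^{O(1)}$. A grid of width $Z(pt)^{-O(1)}$ therefore ensures
$\zeta\le Z/(8t^4)$, and it keeps the rounding error of the sketch below
$\rho_t/8$. By Lemmas~\ref{lem:descend}--\ref{lem:tree} and the Lipschitz bound on
$g$, every stored number has $L^2$ norm at most $Z(pt)^{O(1)}$. By Markov's
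inequality and a union bound, a range of $Z(pt)^{O(1)}$ is exceeded with
probability at most $t^{-6}$. In that event we output zero, which adds at most
$t^{-3}\|\nabla F(0)\|\le\rho_t/8$ to the root mean squared errors. The slack
in~\eqref{eq:final} absorbs these three terms. Thus~\eqref{eq:risk} holds with
words of $O(\log(pt))$ bits.

\medskip
\noindent{\bf Corollary~\ref{cor:erm}.} (i) We keep $\lambda=1$, so $\nabla F$ is a
bijection of $\R^p$ with a $1$-Lipschitz inverse. Write $g_i=g(\beta^*,\theta_i)$.
For $I\subseteq[t]$, define $z^I$ by $\nabla F(z^I)=-\frac1t\sum_{i\notin I}g_i$,
and let $z=z^\emptyset$. Adding an index $j$ to $I$ moves $z^I$ by at most
$\|g_j\|/t$. By~\eqref{eq:linear}, $\rms{\beta_t-z}\le\rho_t$.

The map $\psi_i(x)=g(x,\theta_i)-g_i-\nabla F(x)$ is $2\kappa$-Lipschitz, and it
has mean zero over $\theta_i$ for fixed $x$. By strong convexity of the empirical
risk,
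\[
\|z-\hat\beta_t\|\le\Big\|\frac1t\sum_ig(z,\theta_i)\Big\|
=\Big\|\frac1t\sum_i\psi_i(z)\Big\|.
\]
Put $X_i=\psi_i(z^{\{i\}})$ and $X_{ij}=\psi_i(z^{\{i,j\}})$ for $j\ne i$. Both
$\rms{\psi_i(z)-X_i}$ and $\rms{X_i-X_{ij}}$ are at most $2\kappa\sigma/t$.
By~\eqref{eq:var}, $\rms{X_i}^2\le\kappa\sigma^2/t$. The vector $X_{ij}$ does not
depend on $\theta_j$, while $X_j$ and $X_{ji}$ have mean zero over $\theta_j$. The
same holds with $i$ and $j$ exchanged. Hence
\[
\E\ip{X_i}{X_j}=\E\ip{X_i-X_{ij}}{X_j-X_{ji}}\le4\kappa^2\sigma^2/t^2.
\]
It follows that $\rms{\frac1t\sum_iX_i}^2\le5\kappa^2\sigma^2/t^2$, and so
$\rms{z-\hat\beta_t}\le(2+\sqrt5)\kappa\sigma/t\le5\kappa\sigma/t$.

(ii) Here $\sqrt t\rho_t\to0$. By~\eqref{eq:linear} and the central limit theorem,
$\sqrt t\,\nabla F(\beta_t)$ converges in law to $\mathcal N(0,\Sigma)$. The claim
follows from $\|\beta_t-\beta^*\|\le\|\nabla F(\beta_t)\|$ and
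$\nabla F(\beta)=H(\beta-\beta^*)+o(\|\beta-\beta^*\|)$.

(iii) The expected squared errors of the successive runs are summable, so the
errors tend to zero almost surely. At time $t$, the last completed segment has
length at least $t/4$.\qed

\medskip
\noindent{\bf Corollary~\ref{cor:select}.} Size the sketch by Theorem~\ref{thm:cs}
with $k'$ in place of $k$. By Markov's inequality, each run has
$\|\beta_t-\beta^*\|\le\eta$ with probability at least $1-\delta$. Suppose that
both runs do, and that the event of Theorem~\ref{thm:cs} holds for the first. Then
for all $i$,
\[
|\mathrm{QUERY}(i)-\beta_i^*|\le\frac{\|\tail_k(\beta^*)\|+\eta}{\sqrt{k'}}+\eta
\le\frac\tau8+2\eta\le\frac\tau4.
\]
Every top-$k$ feature thus has an estimate of magnitude at least $3\tau/4$. Every
feature with such an estimate has $|\beta^*_i|\ge\tau/2$, and there are at most
$k+4\|\tail_k(\beta^*)\|^2/\tau^2\le k'$ of these. So $W$ contains the set $I^*$ of
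the top $k$ features.

Let $y$ equal the weights of the second run on $W$, and equal $\beta^*$ elsewhere.
Then $\|y-\beta^*\|\le\eta$. Since $\tilde\beta$ keeps the $k$ largest entries of
$y$ in $W$, and $I^*\subseteq W$,
\[
\|y-\tilde\beta\|\le\|y_{[p]\setminus I^*}\|\le\|\tail_k(\beta^*)\|+\eta.
\]
The triangle inequality completes the proof.\qed

\medskip
\noindent{\bf Theorem~\ref{thm:lower}.} We first construct the problems. Let
$\lambda=1$, $q=\lfloor a/2\rfloor$, $K=\lfloor(\kappa-1)/4\rfloor$ and $P=qK$.
Then $P\ge a\kappa/27$ and $2P\le p$. Only $2P$ features are ever active, and we
write their weights as $(x,y)\in\R^P\times\R^P$. Split $[P]$ into $K$ blocks of
size $q$, and let the subscript $(j)$ select block $j$.

The hidden parameters are a uniform $w\in\{\pm1\}^P$ and an independent
$\mu\in[-1,1]^P$ with density $\Pi(\mu)=\prod_i\cos^2(\pi\mu_i/2)$. The vector
$\nabla\log\Pi(\mu)$ has mean zero and covariance $\pi^2I$. Each sample has a
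\emph{label}, made of a uniform block $j$ and an independent uniform type in
$\{1,2\}$.
\begin{itemize}
\item Type 1 reveals $o=\mu_{(j)}+\xi$, with fresh noise
$\xi\sim\mathcal N(0,I_q)$. Its loss is $\phi=K\|x_{(j)}-o\|^2$.
\item Type 2 reveals $w_{(j)}$. Its loss is
$\phi=K\|y_{(j)}-w_{(j)}\circ x_{(j)}\|^2$, where $\circ$ is the entrywise product.
\end{itemize}
Active sets have size at most $2q\le a$, and $g$ is Lipschitz with constant
$1+4K\le\kappa$. On these features, up to an additive constant,
\[
2F=\|x\|^2+\|y\|^2+\|x-\mu\|^2+\|y-w\circ x\|^2.
\]
Hence $x^*=\frac25\mu$ and $y^*=\frac15w\circ\mu$. Moreover,
\[
\sigma^2\le\E\|\nabla\phi(\beta^*,\theta)\|^2
\le\tfrac12\cdot4K^2q\big(1+\tfrac9{25}\big)+\tfrac12\cdot\tfrac8{25}K^2q
\le3K^2q=:\sigma_0^2,
\]
and $\|\nabla F(0)\|^2=\|\mu\|^2\le\sigma_0^2$.

The squared error of the sketch is the average of the squared errors of its rows.
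So it suffices to treat one row, with counters $T_1,\dots,T_c$ for $\beta^*$ and
estimates $\hat T_1,\dots,\hat T_c$. Let $E_l$ be the diagonal matrix whose $i$th
entry is the hash sign of feature $y_i$ if that feature falls in bucket $l$, and
zero otherwise. Then $\sum_lE_l^2=I$. The derivative of $T_l$ with respect to $\mu$
in the direction $E_lw$ equals $\frac15\tr E_l^2$, plus a term from $x^*$ that is
linear in $w$. The expected sum of these derivatives over $l$ is therefore $P/5$.

Cut the stream into windows of length $\omega=\lceil\sqrt{BK/q}\,\rceil\le t$, the
last one possibly shorter. There are at most $2t/\omega$ windows. Let $M_r$ be the
state after window $r$. Let $\Xi_r\in\R^P$ be the sum of the noise vectors of that
window, each placed in its block. All conditional expectations below are also
conditioned on the labels and on the algorithm's random string. Define
\[
m_r=\E[\Xi_r\mid M_r,M_{r-1},\mu,w].
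\]

\begin{lemma}\label{lem:window}
For every window, $\E\sum_l\ip{E_lw}{m_r}^2\le12B+2q\omega(\omega-1)/K$.
\end{lemma}
\begin{proof}
Call a type 1 sample \emph{isolated} if no other sample in the window, of either
type, has the same block. Let $\Lambda\subseteq[P]$ be the union of the blocks of
the isolated samples. Split $\Xi_r=\Xi'+\Xi''$ and $m_r=m'+m''$ into their parts on
$\Lambda$ and off $\Lambda$.

The expected number of type 1 samples that are not isolated is at most
$\omega(\omega-1)/K$. Given the labels and $w$, the coordinates of $\Xi''$ are
independent and centered. By Jensen's inequality,
\begin{equation}\label{eq:crowded}
\E\sum_l\ip{E_lw}{m''}^2\le\E\sum_l\ip{E_lw}{\Xi''}^2=\E\|\Xi''\|^2
\le q\omega(\omega-1)/K.
\end{equation}

Let $\mathcal G=(\mu,w_{\Lambda^c},M_{r-1})$. No sample of the window reveals a
coordinate of $w_\Lambda$. So $M_r$ is a function of $\mathcal G$ and of the noise
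in the window, and this noise is independent of $(\mathcal G,w_\Lambda)$. It
follows that $m'=\E[\Xi'\mid M_r,\mathcal G]$, and that
$\Gamma=\E[m'm'^T\mid\mathcal G,w_\Lambda]$ depends only on $\mathcal G$.

The vector $\Xi'$ is standard Gaussian on $\Lambda$, so $\Gamma\preceq I$ by
Jensen's inequality. Suppose that an event of probability $\alpha>0$ gives $\Xi'$
the conditional mean $u$. Then $e^{\|u\|^2}\le\alpha^{-1}\E e^{\ip u{\Xi'}}
=\alpha^{-1}e^{\|u\|^2/2}$, and so $\|u\|^2\le2\ln(1/\alpha)$. Averaging over the
at most $2^B$ values of $M_r$ gives $\tr\Gamma\le2B\ln2$.

Put $Q=\sum_lE_l\Gamma E_l$. This matrix is supported on $\Lambda\times\Lambda$,
and
\[
\E\Big[\sum_l\ip{E_lw}{m'}^2\Bigm|\mathcal G,w_\Lambda\Big]=w^TQw,\qquad
0\preceq Q\preceq I,\qquad\tr Q\le2B\ln2.
\]
The matrix $Q$ may depend on $w_\Lambda$ through $M_{r-1}$. However, given $\mu$
and $w_{\Lambda^c}$, the vector $w_\Lambda$ is uniform, and $Q$ is one of at most
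$2^B$ fixed matrices, one for each value of $M_{r-1}$. For each of these, with $X$
an independent standard Gaussian vector,
\[
\E e^{w^TQw/4}=\E e^{\ip{Q^{1/2}X}w/\sqrt2}\le\E e^{X^TQX/4}
=\det(I-Q/2)^{-1/2}\le e^{\tr Q/2}\le2^B.
\]
By Jensen's inequality, the expected maximum of $w^TQw$ over these matrices is at
most $4\ln(2^B\cdot2^B)\le6B$. Thus $\E\sum_l\ip{E_lw}{m'}^2\le6B$. The quantity in
the lemma is at most twice the sum of this bound and~\eqref{eq:crowded}.
\end{proof}

We conclude with the van Trees argument. Given the labels, the random string, $\mu$
and $w$, the states $M_r$ form a Markov chain. Each transition probability is the
probability that the Gaussian observations of a window lie in a set that does not
depend on $\mu$. As a function of $\mu$, it is therefore either identically zero or
smooth and positive, and the gradient of its logarithm is $m_r$. Hence
\[
V=\nabla\log\Pi(\mu)+\sum_rm_r
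\]
is the gradient in $\mu$ of the joint log-density of $\mu$ and the states. The
density $\Pi$ vanishes on the boundary of the cube, and $\hat T$ is determined by
the last state and the random string. Integration by parts in $\mu$ thus gives
$\sum_l\E[(\hat T_l-T_l)\ip{E_lw}V]=P/5$. By the Cauchy--Schwarz inequality,
\[
\frac{P^2}{25}\le\E\|\hat T-T\|^2\cdot\E\sum_l\ip{E_lw}V^2.
\]
Given $\mu$ and $w$, the vectors $m_r$ are martingale differences, so all cross
terms vanish. By Lemma~\ref{lem:window} and the choice of $\omega$,
\[
\E\sum_l\ip{E_lw}V^2\le\pi^2P+2t\Big(\frac{12B}\omega+\frac{2q(\omega-1)}K\Big)
\le\pi^2P+28t\sqrt{\frac{Bq}K}\le38t\sqrt{\frac{Bq}K}.
\]
The last step uses $t\ge a\kappa^2\ge K\sqrt{qK/B}$. Therefore
\[
\E\|\hat T-T\|^2\ge\frac{qK^2}{950\,t}\sqrt{\frac PB}
=\frac{\sigma_0^2}{2850\,t}\sqrt{\frac PB}
\ge\frac{\sigma_0^2}{15000\,t}\sqrt{\frac{a\kappa}B},
\]
which proves Theorem~\ref{thm:lower}.\qed

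\end{document}
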